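# Equivalent guided processes with bounded likelihood ratio for conditioned chemical reaction networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose linear combinations of the species counts of a chemical reaction process are recorded without error at finitely many times. Corstanje and van der Meulen sample the conditioned process by weighting a guided process, and impose a greedy condition on the network to make the two laws equivalent. We construct an equivalent guided process for every network. The construction multiplies a given guiding function by an explicit factor, built from the number of reactions needed to reach the next observation, and never increases the likelihood ratio. It gives equivalence together with a bounded likelihood ratio for all irreducible networks and all networks of linear growth. Under polynomial growth conditions the bound can be made independent of the observation grid. Conversely, among guiding functions with a well-defined order of vanishing, ours has the only order compatible with equivalence and a finite moment beyond the first.

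## 1. Introduction

When few molecules are present, the counts in a reacting system are modelled by a Markov jump process. Fitting such a model requires paths that agree with the data, and these are usually drawn from a tractable process and then weighted. This paper is about choosing that process so that no path is wasted and no weight is large.

### 1.1. Chemical reaction networks

A network has $d$ species and a finite set $\mathcal R$ of reactions. In state $x\in\mathbb S\subseteq\mathbb Z_{\ge0}^d$, reaction $\ell$ occurs with intensity $\lambda_\ell(t,x)$ and moves the state to $x+\xi_\ell$. The resulting process $X$ starts from a known state $x_0$ and has law $\mathbb P$.

### 1.2. Statistical problem

Let $0=t_0<t_1<\dots<t_n=T$. The data are $v_k=L_kX(t_k)$, $k=1,\dots,n$, for known matrices $L_k$. We wish to sample from the conditional law $\mathbb P^h$ of $X$ given the data, whose probability $h(0,x_0)$ is positive but unknown.

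### 1.3. Approach: correcting a guiding function

A guiding function $g$ replaces the intensities by $\lambda_\ell(t,x)g(t,x+\xi_\ell)/g(t,x)$. This defines a law $\mathbb P^g$, and paths are weighted by $W^g=\mathrm d\mathbb P^h/\mathrm d\mathbb P^g$.

We start from any positive guiding function $f$ and take $g=f\Gamma$, where for $t\in[t_{k-1},t_k]$
$$
\Gamma(t,x)=\prod_{j=V(x)+1}^{V(x)+D_k(x)}\min\{1,\Lambda_j(t_k-t)\}.
$$
Here $D_k(x)$ counts the reactions needed to meet the next observation, $V(x)$ measures the size of $x$, and $\Lambda_j$ bounds the total intensity in states of size $j$.

### 1.4. Related literature

Our starting point is Corstanje and van der Meulen (2023), cited below as [CM]. Their Theorem 3.4 gives $\mathbb P^h\ll\mathbb P^g$ for positive $g$, under a bound that makes the change of measure a martingale. Their Theorem 5.5 asserts equivalence for a guiding function derived from Brownian motion. It requires the *greedy condition*: whenever $L_kx\ne v_k$, some available reaction strictly decreases a Euclidean distance from $L_kx$ to $v_k$. The framework is that of Corstanje, van der Meulen and Schauer (2023), who prove equivalence for a Poisson guiding function on a counting process. Neither paper proves that the weights have a finite moment beyond the first.

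Fearnhead (2008), Golightly and Wilkinson (2015) and Golightly and Sherlock (2019) obtain guided intensities from Gaussian approximations. Black (2019) matches counts of one reaction type exactly, using rules derived for each model. Rathinam and Yu (2023) match linear observations by Poisson interpolation, where an impossible ordering of reactions receives weight zero.

Several of our ingredients are known elsewhere. Short-time transition probabilities on graphs are governed by the graph distance (Keller et al., 2016; see also Léonard, 2016). Distances to a target drive importance samplers in reliability (Carrasco, 1992; L'Ecuyer and Tuffin, 2011) and in sequence generation (Alpay and Kilictas, 2026). Controlling weights by a differential inequality is the idea behind Dupuis and Wang (2007) and Blanchet and Glynn (2008).

### 1.5. Contribution

We first remove the martingale condition from the absolute continuity theorem of [CM] (Theorem 3.2). Our main result, Theorem 4.3, removes the greedy condition and adds the pathwise inequality $W^{f\Gamma}\le W^f$. It has the following consequences.

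- Every network has an equivalent guided process with a closed-form guiding function.
- Equivalence holds together with a bounded likelihood ratio for irreducible networks with arbitrary non-explosive intensities, and for networks of linear growth.
- Under polynomial growth conditions, the bound can be made independent of the number and position of the observation times (Theorem 4.7).

In the converse direction, Theorem 5.1 shows that the order of vanishing $(t_k-t)^{D_k(x)}$ is forced, and Theorem 5.2 finds the exact moment threshold on finite state spaces. For the Brownian guiding function, resampling from $N$ paths leaves an error of at least $c/\log\log N$ (Theorem 5.4), whereas a bounded likelihood ratio permits exact sampling. Example 5.5 shows that the greedy condition alone does not imply equivalence.

Finally, Proposition 6.1 allows the sampler one change of regime per observation interval. It then gives equivalence and a bounded likelihood ratio for every non-explosive network, without shortest paths.

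### 1.6. Outline

Section 2 introduces the reaction distance, and Section 3 treats absolute continuity. Section 4 contains the main result. Other guiding functions are examined in Section 5 and simulation in Section 6. The longer proofs are in the appendices.

### 1.7. Frequently used notation

A path is recorded through its reaction times and types. It is *finite* if it has finitely many reactions, and $A_n$ is the set of finite paths that agree with the data. Thus $\mathbb P^h=\mathbb P(\cdot\mid A_n)$. An intensity without the subscript $\ell$ is summed over $\mathcal R$. We write $\Delta_k=t_k-t_{k-1}$, and $\sim$ denotes equivalence of measures. Positive constants $c,C$ may change from line to line.

## 2. Chemical reaction processes

Each $\lambda_\ell(\cdot,x)$ is nonnegative and integrable, and vanishes if $x+\xi_\ell\notin\mathbb S$. As in [CM], $X$ is non-explosive; we require this from every initial time and state.

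### 2.1. Path densities

Let $r_\ell(\cdot,x)$ be intensities that are locally integrable on each $[t_{k-1},t_k)$. Drawing successive reactions defines a process, which we stop if the reaction times accumulate. On finite paths, with reactions $\ell_1,\dots,\ell_N$ at times $\tau_1<\dots<\tau_N$, its law has density
$$
\prod_{i=1}^N r_{\ell_i}(\tau_i,X(\tau_i-))\,\exp\Big(-\int_0^T r(t,X(t))\,\mathrm dt\Big).\tag{2.1}
$$
The reference measure $\mu$ is counting measure in $N$ and the types, and Lebesgue measure in the times. This classical formula (Jacod, 1975) is the product of the successive holding-time densities and does not require non-explosion. We use it on subintervals as well.

### 2.2. The reaction distance

The next assumption covers mass-action kinetics. It is in force throughout, except in Section 3.2, where it is not needed.

**Assumption 2.1.** Each $\lambda_\ell(\cdot,x)$ is continuous on $[0,T]$, and is either strictly positive or identically zero.

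Write $x\to y$ if $y=x+\xi_\ell$ for a reaction with $\lambda_\ell(\cdot,x)>0$. A *route* is a finite sequence of such reactions. We discard the states that no route from $x_0$ reaches.

**Definition 2.2.** Put $\mathbb S_{n+1}=\mathbb S$. For $k=n,\dots,1$, let
$$
B_k=\{x\in\mathbb S_{k+1}:L_kx=v_k\}.
$$
Let $D_k(x)$ be the length of a shortest route from $x$ to $B_k$, and let $\mathbb S_k=\{x:D_k(x)<\infty\}$.

Under $\mathbb P^h$ the process lies in $\mathbb S_k$ during $[t_{k-1},t_k]$ and in $B_k$ at time $t_k$. If $x\to y$, then $D_k(y)\ge D_k(x)-1$. We call a reaction from $x\in\mathbb S_k$ *descending* if equality holds. Every state in $\mathbb S_k\setminus B_k$ has a descending reaction.

### 2.3. Examples

These are the three networks of [CM], with one observation $v$.

**Example 2.3 (Pure death process).** The only reaction is $x\to x-1$, with intensity $\beta x$. Then $D(x)=x-v$ for $x\ge v$, and $D(x)=\infty$ otherwise. The greedy condition fails below $v$.

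**Example 2.4 (Gene transcription and translation).** The state $(m,z)$ counts mRNA and protein. Either count can decrease when positive, $m$ can always increase, and $z$ can increase when $m\ge1$. If only the protein is observed, then
$$
D(m,z)=|z-v|+\mathbf 1\{m=0,\ z<v\}.
$$
The greedy condition fails wherever the indicator equals one.

**Example 2.5 (Enzyme kinetics).** The reactions are $S+E\rightleftharpoons SE\to P+E$, the state $x$ counts $(S,E,SE,P)$, and some enzyme is present. For a complete observation,
$$
D(x)=|x_1-v^{(1)}|+(v^{(4)}-x_4)\quad\text{if }x_4\le v^{(4)},
$$
and $D(x)=\infty$ otherwise. Indeed, a reaction changes this expression by at most one. By the two conservation laws, some available reaction lowers it unless $x=v$. The greedy condition fails at the absorbing state, unless that state is $v$.

## 3. Guided Markov processes

### 3.1. First ideas

Shortly before $t_k$, the probability of reaching $B_k$ from $x$ should be of order $(t_k-t)^{D_k(x)}$. If $g$ vanishes much faster, guided paths arrive too early, and late arrivals carry very large weights. If it vanishes too slowly, they may not arrive at all.

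Formula (3.2) below suggests a second requirement. The weight is controlled when $\mathcal Ag\le0$, where $\mathcal A$ is the space-time generator. The factor $\Gamma$ is designed to meet both requirements.

### 3.2. Guiding by a change of measure

**Definition 3.1.** A *guide* is a family $g$ of functions $g_k:[t_{k-1},t_k]\times\mathbb S\to[0,\infty)$, $k=1,\dots,n$, with two properties.

1. Each $g_k(\cdot,x)$ is absolutely continuous, and is either identically zero or positive on $[t_{k-1},t_k)$.
2. $\mathbb P^h$-almost surely, $g_k(t,X(t))>0$ for all $k$ and all $t\in[t_{k-1},t_k]$.

The guide is *positive* if no $g_k$ vanishes anywhere.

For $t\in[t_{k-1},t_k)$ put
$$
\lambda^g_\ell(t,x)=\lambda_\ell(t,x)\frac{g_k(t,x+\xi_\ell)}{g_k(t,x)},\qquad
\frac{\mathcal Ag}{g}=\partial_t\log g_k+\lambda^g-\lambda,\tag{3.1}
$$
with $\lambda_\ell^g=0$ where $g_k(t,x)=0$. Let $\mathbb P^g$ be the law of the possibly explosive process with these intensities.

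**Theorem 3.2.** For every guide, $\mathbb P^h\ll\mathbb P^g$ and
$$
W^g=\frac{\mathbf 1_{A_n}}{h(0,x_0)}\prod_{k=1}^n\frac{g_k(t_{k-1},X(t_{k-1}))}{g_k(t_k,X(t_k))}\,
\exp\Big(\int_0^T\frac{\mathcal Ag}{g}(t,X(t))\,\mathrm dt\Big).\tag{3.2}
$$
The restriction of $\mathbb P^g$ to $A_n$ is equivalent to $\mathbb P^h$. Hence $\mathbb P^g\sim\mathbb P^h$ if and only if $\mathbb P^g(A_n)=1$.

*Proof.* Take a finite path on $[t_{k-1},t]$, with $t\le t_k$, along which $g_k$ is positive. Let $\rho_t$ and $\rho_t^g$ be its densities under the original and the guided intensities. On each holding interval $g_k$ is bounded away from zero, so all integrals below are finite. Splitting the increment of $\log g_k(u,X(u))$ into its jumps and its continuous part, we get from (2.1)
$$
\rho^g_t=\rho_t\,\frac{g_k(t,X(t))}{g_k(t_{k-1},X(t_{k-1}))}\exp\Big(-\int_{t_{k-1}}^t\frac{\mathcal Ag}{g}(u,X(u))\,\mathrm du\Big).\tag{3.3}
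$$
By property 2, this applies on all $n$ intervals to $\mu$-almost every path in $A_n$ with positive original density. If the original density is zero, one of its intensity factors vanishes, and so does the guided density. Since $\mathbb P^h$ has the original density multiplied by $\mathbf 1_{A_n}/h(0,x_0)$, the assertions follow. ∎

## 4. Choosing $g$ so that the laws are equivalent and the likelihood ratio is bounded

### 4.1. The correction factor

Fix $V:\mathbb S\to\mathbb Z_{\ge0}$ with finite sublevel sets such that $|V(y)-V(x)|\le1$ whenever $x\to y$. One choice is $V(x)=\lfloor w'x\rfloor$, where $w$ has positive entries and $|w'\xi_\ell|\le1$ for all $\ell$. If $\mathbb S$ is finite, $V\equiv0$ is allowed.

Let $f$ be a positive guide. For $t\in[t_{k-1},t_k)$ and $x\in\mathbb S_k$, define the *censored intensities*
$$
q_\ell(t,x)=\lambda^f_\ell(t,x)\,\mathbf 1\{x+\xi_\ell\in\mathbb S_k\}.
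$$

**Definition 4.1.** An *envelope* is a positive nondecreasing sequence $(\Lambda_j)_{j\ge0}$ with $q(t,x)\le\Lambda_{V(x)}$. It is *regular* if there is $K\ge1$ such that, for all $k$ and $x\in\mathbb S_k$,
$$
\Lambda_{V(x)+D_k(x)+1}\le K\Lambda_j\qquad\text{whenever }\Lambda_j>\Lambda_{V(x)}.\tag{4.1}
$$

Given an envelope, set
$$
\Gamma_k(t,x)=\prod_{j=V(x)+1}^{V(x)+D_k(x)}\min\{1,\Lambda_j(t_k-t)\}\quad\text{for }x\in\mathbb S_k,\tag{4.2}
$$
and $\Gamma_k(t,x)=0$ for $x\notin\mathbb S_k$. On $B_k$ the product is empty and equals one. Therefore $g=f\Gamma$, with $g_k=f_k\Gamma_k$, is a guide.

### 4.2. Equivalence

**Assumption 4.2.** For each $k$, the process with intensities $q_\ell$, started from any $(t,x)\in[t_{k-1},t_k)\times\mathbb S_k$, almost surely has finitely many reactions before $t_k$.

**Theorem 4.3.** Let $f$ be a positive guide, let $\Lambda$ be an envelope, and put $g=f\Gamma$.

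1. $\mathbb P^h$-almost surely,
$$
W^g\le W^f\prod_{k=1}^n\Gamma_k(t_{k-1},X(t_{k-1}))\le W^f .
$$
2. For $t\in[t_{k-1},t_k)$, we have $\lambda^g(t,x)\le\max\{\Lambda_{V(x)},(t_k-t)^{-1}\}$.
3. If $\Lambda$ is regular and Assumption 4.2 holds, then $\mathbb P^g\sim\mathbb P^h$.

The proof is in Appendix A. The difficulty in part 3 is that neither the intensities nor the distances satisfy a growth condition, so the correction might push the process to infinity as $t\uparrow t_k$. The next lemma shows that the hypotheses can always be met.

**Lemma 4.4.** A regular envelope always exists. Constant envelopes are regular, and so are envelopes $\Lambda_j=C(1+j)^r$ if $D_k\le C'(1+V)$ on each $\mathbb S_k$.

Assumption 4.2 holds in each of the following cases:

- (a) every $\mathbb S_k$ is finite;
- (b) every $\mathbb S_k$ equals $\mathbb S$, and $f\equiv1$;
- (c) the reactions that increase $V$ have total $f$-guided intensity at most $C(1+V(x))$.

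*Proof.* Choose $0=j_0<j_1<\cdots$ such that $V(x)+D_k(x)+1<j_{m+1}$ for all $k$ and all $x\in\mathbb S_k$ with $V(x)<j_m$. This is possible because sublevel sets are finite. For the same reason, there is an envelope that is constant on each block $[j_{m-1},j_m)$.

If $V(x)$ lies in this block and $\Lambda_j>\Lambda_{V(x)}$, then $j\ge j_m$. Hence $\Lambda_j\ge\Lambda_{j_{m+1}-1}\ge\Lambda_{V(x)+D_k(x)+1}$, which is (4.1) with $K=1$. For constant envelopes (4.1) is vacuous, and for the polynomial ones it holds with $K=(2+C')^r$.

In case (a) the intensities $q_\ell$ are bounded, and in case (b) they equal $\lambda_\ell$. In case (c), with or without censoring, $V(X)$ is dominated by a linear birth process. So $X$ stays in a random finite set, on which the intensities are bounded. ∎

We say that the network has *linear growth* if (c) holds for $f\equiv1$. A mass-action network has linear growth if, for some $w$ as above, $w'\xi_\ell\le0$ for all reactions of order two or more.

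**Corollary 4.5.** Use a regular envelope.

1. For an arbitrary network, put $\bar\lambda_j=\sup\{\lambda(t,x):t\le T,\ V(x)\le j\}$ and $f(x)=\prod_{j<V(x)}(1+\bar\lambda_j)^{-1}$. Then $\mathbb P^{f\Gamma}\sim\mathbb P^h$.
2. Let $f\equiv1$. Suppose the network is irreducible, or has linear growth, or has all $\mathbb S_k$ finite. Then
$$
\mathbb P^\Gamma\sim\mathbb P^h\qquad\text{and}\qquad W^\Gamma\le\frac{\Gamma_1(0,x_0)}{h(0,x_0)}.
$$

*Proof.* In part 1, the reactions that increase $V$ have total $f$-guided intensity at most one, so case (c) applies. In part 2, one of (a)–(c) applies, and $W^f=\mathbf 1_{A_n}/h(0,x_0)$. ∎

**Remark 4.6.** Part 2 covers Examples 2.3–2.5 with arbitrary feasible partial observations. An accurate $f$, for instance one from the linear noise approximation with observation noise, can be kept. By Theorem 4.3, the correction increases none of the moments $\mathbb E^f[(W^f)^p]=\mathbb E^h[(W^f)^{p-1}]$, $p>1$.

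### 4.3. Frequent observations

When the observation times are close together, $h(0,x_0)$ is small and forward simulation rarely agrees with the data. The factors $\Gamma_k$ compensate for this up to a constant.

Fix $T$ and a matrix $L$. Fix also a path $\omega$ that follows a route from $x_0$, with reactions at distinct times in $(0,T)$. For any grid $0=t_0<\dots<t_n=T$, take $L_k=L$ and $v_k=L\omega(t_k)$, including $k=0$. Put
$$
I=\{k\ge1:v_k\ne v_{k-1}\},\qquad m_k=\#\{i\in I:i>k\}.
$$

**Theorem 4.7.** Suppose the network has linear growth and $\lambda(t,x)\le C_0(1+V(x))^r$ for some $r\ge0$. Let $g=f\Gamma$ with
$$
f_k(x)=(1+V(x))^{rm_k},\qquad \Lambda_j=2^{r|I|}C_0(1+j)^r .
$$
There is a constant $C_\omega$, the same for all grids, such that
$$
W^g\le C_\omega\qquad\text{and}\qquad C_\omega^{-1}\le\frac{h(0,x_0)}{\prod_{k\in I}\Delta_k}\le C_\omega .
$$
If $r=0$, or if $D_k\le C'(1+V)$ on each $\mathbb S_k$, then also $\mathbb P^g\sim\mathbb P^h$.

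The proof is in Appendix B. All hypotheses hold for the three networks of Section 2.3.

## 5. Other choices for $g$

In this section $n=1$, and we write $B=B_1$, $D=D_1$ and $v=v_1$. The theorems are proved in Appendix C.

### 5.1. The order of vanishing is forced

**Theorem 5.1.** Let $g$ be a guide with $\mathbb P^g\sim\mathbb P^h$. Then $g(\cdot,y)\equiv0$ whenever $x\to y$ with $x\in\mathbb S_1$ and $y\notin\mathbb S_1$.

Suppose in addition that $\mathbb E^g[(W^g)^p]<\infty$ for some $p>1$, and that
$$
\phi(x)=\lim_{s\downarrow0}\frac{\log g(T-s,x)}{\log s}\in[0,\infty]
$$
exists for every $x\in\mathbb S_1$. Then $\phi=D$ on $\mathbb S_1$.

Thus the appearance of $D$ in (4.2) is not an artefact of the construction. Every such guide determines it.

### 5.2. Guides of Poisson type

Suppose $\mathbb S_1$ is finite and the intensities are Lipschitz in time. Consider
$$
g(t,x)=b(t,x)(T-t)^{D(x)}\ \text{ on }\mathbb S_1,\qquad g=0\ \text{ elsewhere},\tag{5.1}
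$$
where each $b(\cdot,x)$ is positive and Lipschitz on $[0,T]$. Put
$$
a(x)=\sum_{\ell\text{ descending}}\lambda_\ell(T,x)\frac{b(T,x+\xi_\ell)}{b(T,x)}.
$$

**Theorem 5.2.** For the guide (5.1), $\mathbb P^g\sim\mathbb P^h$. For $p>1$,
$$
\mathbb E^g[(W^g)^p]<\infty\iff(p-1)a(x)<pD(x)\ \text{ for all }x\in\mathbb S_1\setminus B .
$$
Moreover, $W^g$ is bounded if and only if $a\le D$ on $\mathbb S_1$.

**Example 5.3.** For the death process with $v<x_0$, the Poisson guide with rate $\theta$ has $b(t,x)=\theta^{D(x)}e^{-\theta(T-t)}/D(x)!$. Hence $a(x)=\beta xD(x)/\theta$.

Equivalence holds for every $\theta>0$, whereas Theorem 4.2 of Corstanje, van der Meulen and Schauer (2023) requires $\theta$ to lie below the intensities. The variance is finite exactly when $\theta>\beta x_0/2$, and the weights are bounded exactly when $\theta\ge\beta x_0$. The experiment in [CM] has $x_0=50$ and $\theta=\beta v$, so its variance is infinite for $1\le v\le25$.

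### 5.3. The guide derived from Brownian motion

For a Euclidean norm $\|\cdot\|$, the guide of Section 5 of [CM] is
$$
g(t,x)=\exp\Big(-\frac{\|v-L_1x\|^2}{2(T-t)}\Big).\tag{5.2}
$$

**Theorem 5.4.** Let $g$ be given by (5.2), and suppose $\mathbb S_1\ne B$. Then $\mathbb E^g[(W^g)^p]=\infty$ for every $p>1$.

Moreover, there is $c>0$ such that the following holds for all large $N$. If a random path $Y$ is selected, by any rule, from $N$ paths that each have law $\mathbb P^g$, then
$$
\|\mathrm{Law}(Y)-\mathbb P^h\|_{\mathrm{TV}}\ge\frac{c}{\log\log N}.
$$

This covers weighted resampling, and the independence sampler started from a guided path. It applies whether or not the greedy condition holds.

**Example 5.5 (The greedy condition does not prevent explosion).** Let $\mathbb S=\{0,1\}\times\mathbb Z_{\ge0}$. From $(0,z)$ the process can move to $(0,z+1)$ or $(1,z)$. From $(1,z)$ it can move to $(0,z)$ or, if $z\ge1$, to $(1,z-1)$. Each move has intensity $(1+z)^2$.

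For a state $(y,z)$ put $\Phi=z-y$. Along the jump chain, $\Phi$ is a simple symmetric random walk reflected at $-1$. So $(1,0)$ is recurrent and $X$ is non-explosive. We observe that $y=0$ at time $T$, and the greedy condition holds.

Take $g=e^{-y/(2(T-t))}$. Under $\mathbb P^g$, $\Phi$ increases with an intensity $\alpha\ge(1+z)^2$. It decreases with intensity at most $\vartheta\alpha$, where $\vartheta=e^{-1/(2T)}<1$. Choose $R>2$ with $\vartheta R/(R-2)<1$, and let $u=1/(\Phi+R)$. The guided generator applied to $u$ is at most
$$
-\frac{\alpha}{(\Phi+R)(\Phi+R+1)}\Big(1-\frac{\vartheta R}{R-2}\Big)\le-\frac{1}{(R+1)^2}\Big(1-\frac{\vartheta R}{R-2}\Big)=:-\delta .
$$
Let $\zeta$ be the explosion time. Dynkin's formula, stopped at the successive reaction times, gives $\delta\,\mathbb E^g[\zeta\wedge T]\le u(x_0)$. If the initial value of $z$ is large, then $u(x_0)<\delta T$ and hence $\mathbb P^g(\zeta<T)>0$.

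Theorem 5.5 of [CM] therefore needs an additional non-explosion hypothesis. This network is irreducible, so Corollary 4.5 applies to it.

## 6. Simulation methods

### 6.1. Simulation of the guided process

The guided process of Theorem 4.3 can be simulated by thinning, with no cut-off before $t_k$. Suppose the current position is $(t,x)$ with $x\notin B_k$.

1. Draw $\tau$ as the minimum of $t+\mathrm{Exp}(\Lambda_{V(x)})$ and an independent uniform variable on $(t,t_k)$.
2. At time $\tau$, fire reaction $\ell$ with probability $\lambda_\ell^g(\tau,x)\big/\big(\Lambda_{V(x)}+(t_k-\tau)^{-1}\big)$, and fire none with the remaining probability.
3. Continue from time $\tau$.

This is valid by part 2 of Theorem 4.3. In $B_k$ we have $\lambda^g\le\Lambda_{V(x)}$, so the uniform variable and the term $(t_k-\tau)^{-1}$ are omitted.

If $h(0,x_0)W^g\le C_*$, then accepting a path with probability $h(0,x_0)W^g/C_*$ gives an exact draw from $\mathbb P^h$. By (3.2), this probability does not involve $h$. With the constant from (B.1), the expected number of proposals in Theorem 4.7 is bounded over all grids.

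### 6.2. Arbitrary routes in place of shortest ones

A sampler that is not of the form (3.1) can avoid both $D_k$ and Assumption 4.2. The following one is a sequential relative of the defensive mixtures of Hesterberg (1995).

For each $k$ and $x\in\mathbb S_k$, fix any route $\pi_k(x)$ from $x$ to $B_k$. Take a positive guide $f$ and any envelope. Define $\hat\Gamma_k$ by (4.2) with $\min(D_k,1)$ in place of $D_k$ on $\mathbb S_k$, and let it vanish elsewhere. Put $\hat g=f\hat\Gamma$ and
$$
\kappa=\frac{\mathcal Af}{f}-\frac{\mathcal A\hat g}{\hat g}.
$$
Appendix D shows that $\kappa\ge0$.

On each observation interval, run the $\hat g$-guided process together with an alarm of intensity $\kappa(t,X(t))$. If the alarm rings at time $t$, complete the interval by following $\pi_k(X(t))$ at ordered uniform times in $(t,t_k)$. Let $\mathbb Q$ be the law of the resulting path.

**Proposition 6.1.** Suppose the $f$-guided process is non-explosive on each interval from every state, as it is for $f\equiv1$. Then $\mathbb Q\sim\mathbb P^h$ and
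$$
\frac{\mathrm d\mathbb P^h}{\mathrm d\mathbb Q}\le W^f\prod_{k=1}^n\hat\Gamma_k(t_{k-1},X(t_{k-1})).
$$
With $f\equiv1$, the likelihood ratio is therefore bounded for every non-explosive network. With $f$ and $\Lambda$ as in Theorem 4.7, it is bounded uniformly over all grids, with no condition on $D_k$.

The density of $\mathbb Q$ is given in (D.1).

## 7. Discussion

Equivalence requires no geometric condition on the network, but it does require combinatorial information. By Theorem 5.1, an equivalent guide must recognise the reactions after which the data can no longer be met. This is the reachability problem for Petri nets, which is Ackermann-complete in general (Czerwiński and Orlikowski, 2021; Leroux, 2021). For a particular network the answer can be simple, as Section 2.3 shows.

Within the class (3.1), we obtain a bounded likelihood ratio together with equivalence under Assumption 4.2. Proposition 6.1 removes that assumption by leaving the class. We make no claim about how the bounds depend on the number of molecules. For large counts, efficiency has to come from $f$, and Theorem 4.3 ensures that the correction does not worsen its weights.

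## Appendix A. Proof of Theorem 4.3

Fix $k$ and drop it from $B_k$, $D_k$ and $\Gamma_k$. Write
$$
s=t_k-t,\qquad \gamma_j=\min\{1,\Lambda_js\},\qquad U(x)=V(x)+D(x)+1,
$$
and abbreviate $\Gamma(t,x)$ to $\Gamma(x)$. The sequence $\gamma_j$ is nondecreasing. On $\mathbb S_k$ we have $\lambda_\ell^g(t,x)=q_\ell(t,x)\Gamma(x+\xi_\ell)/\Gamma(x)$, so the guided process stays in $\mathbb S_k$.

**Lemma A.1.** Let $x\to y$ with $x,y\in\mathbb S_k$, and let $s>0$.

- (a) $\Gamma(y)/\Gamma(x)\le1/\gamma_{V(x)+1}$.
- (b) If $D(y)\ge D(x)$, then $\Gamma(y)/\Gamma(x)\le\Lambda_{U(x)}/\Lambda_{V(x)+1}$.
- (c) If $D(y)=D(x)-1$, then $U(y)\le U(x)$, and $s\,\Gamma(y)/\Gamma(x)$ is a positive constant for all small $s$.
- (d) If $\Lambda_{V(x)}s\ge1$, then $\Gamma(x)=\Gamma(y)=1$.

*Proof.* Since $V(y)\le V(x)+1$ and $\gamma_j\le1$, we have
$$
\Gamma(y)\le\prod_{i=1}^m\gamma_{V(x)+1+i}\qquad\text{for }0\le m\le D(y).
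$$
Taking $m=D(x)-1$ gives (a) when $D(x)\ge1$. When $D(x)=0$, (a) holds because $\Gamma(x)=1$. Taking $m=D(x)$ bounds the ratio by $\gamma_{U(x)}/\gamma_{V(x)+1}\le\Lambda_{U(x)}/\Lambda_{V(x)+1}$, which is (b).

The first claim in (c) follows from $V(y)\le V(x)+1$. For small $s$, $\Gamma(x)$ is a positive multiple of $s^{D(x)}$, and likewise for $y$, which gives the second. In (d), every factor of either product has index at least $V(x)$, because $V(y)+1\ge V(x)$. ∎

*Proof of parts 1 and 2.* By (a),
$$
\lambda^g(t,x)\le\frac{\Lambda_{V(x)}}{\gamma_{V(x)+1}}\le\max\{\Lambda_{V(x)},1/s\},\tag{A.1}
$$
which is part 2. Next we claim that, for almost every $t$,
$$
\partial_t\log\Gamma+\lambda^g\le q\qquad\text{on }\mathbb S_k.\tag{A.2}
$$
If $D(x)=0$ or $\Lambda_{V(x)+1}s>1$, then $\Gamma(\cdot,x)=1$ near $t$. Since $\Gamma\le1$, we get $\lambda^g\le q$. If $D(x)\ge1$ and $\Lambda_{V(x)+1}s<1$, the first factor in (4.2) contributes $-1/s$ to $\partial_t\log\Gamma$, and the others contribute at most zero. In this case (A.1) gives $\lambda^g\le1/s$, so the left side of (A.2) is at most zero.

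Because $q\le\lambda^f$, (3.1) and (A.2) give $\mathcal Ag/g\le\mathcal Af/f$. Insert this in (3.2) and use $\Gamma=1$ on $B$. This proves part 1. ∎

*Proof of part 3.* For $t\in[t_{k-1},t_k)$ and $x\in\mathbb S_k$, let $\psi(t,x)$ be the probability that the guided process started at $(t,x)$ has finitely many reactions before $t_k$ and ends in $B$. We show that $\psi\equiv1$.

*Step 1: $\psi(t,x)\ge\exp(-s\Lambda_{U(x)})$.* Consider the process that keeps only the descending guided reactions. It has at most $D(x)$ reactions. By (c), its intensity in a state outside $B$ is not integrable at $t_k$, so it ends in $B$.

By (c) again, $U$ does not increase along its paths. By (b), the omitted reactions therefore have total intensity at most $\Lambda_{U(x)}$ along these paths. Formula (2.1) shows that the guided process gives each such path at least $\exp(-s\Lambda_{U(x)})$ times its density under the reduced process. Integrating proves the claim.

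*Step 2: $\psi\ge\varepsilon:=e^{-1-K}$ on $Z=\{(t,x):\Lambda_{V(x)}(t_k-t)\le1\}$.* Let $(t,x)\in Z$. If $\Lambda_js\le1$ for all $j$, Step 1 suffices. Otherwise let $j$ be the least index with $\Lambda_js>1$. Then $j>V(x)$ and $\Lambda_{j-1}s\le1<\Lambda_js$. Put $t'=t_k-1/\Lambda_j$, so that $t'>t$.

During $[t,t']$ the intensities are bounded on the finite set $\{V<j\}$. The process can leave this set only from a state with $V=j-1$. There the first inequality in (A.1) bounds the total intensity by $\Lambda_{j-1}$, since $\gamma_j=1$ up to time $t'$. So the process stays in $\{V<j\}$ until $t'$ with probability at least $e^{-\Lambda_{j-1}s}\ge e^{-1}$.

Its state $z$ at time $t'$ then satisfies $\Lambda_{V(z)}\le\Lambda_{j-1}<\Lambda_j$. By Step 1 and (4.1),
$$
\psi(t',z)\ge\exp(-\Lambda_{U(z)}/\Lambda_j)\ge e^{-K}.
$$
The Markov property completes this step.

*Step 3: $\psi\ge\varepsilon$ everywhere.* Outside $Z$ the guided intensities equal $q_\ell$, by (d). Until it enters $Z$, the guided process can thus be identified with the censored one. By Assumption 4.2, the latter settles in some state $z$ before $t_k$, and $(t,z)\in Z$ for $t$ close to $t_k$. Hence $Z$ is entered before $t_k$, after finitely many reactions. Apply the strong Markov property at the entrance time.

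*Step 4: $\psi\equiv1$.* Let $F$ be the event that there are infinitely many reactions before $t_k$. Let $\mathcal G_i$ be generated by the times and types of the first $i$ reactions. By Step 3, the conditional probability of $F$ given $\mathcal G_i$ is at most $1-\varepsilon$ for every $i$. By Lévy's zero–one law it converges to $\mathbf 1_F$, so $F$ is a null event. By (c), a finite path almost surely does not end outside $B$.

Finally, $x_0\in\mathbb S_1$ and $B_k\subseteq\mathbb S_{k+1}$. Induction on $k$ gives $\mathbb P^g(A_n)=1$, and Theorem 3.2 gives equivalence. ∎

## Appendix B. Proof of Theorem 4.7

Let $\omega$ have $M$ reactions, so that $|I|\le M$. Constants may depend on $\omega$, but not on the grid.

If $x\to y$, then $f_k(y)/f_k(x)\le2^{r|I|}$. Hence $\Lambda$ is an envelope, and case (c) of Lemma 4.4 holds. The assertion on equivalence follows from that lemma and Theorem 4.3.

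*Upper bound.* Only reactions that increase $V$ contribute positively to $\mathcal Af/f$. By linear growth,
$$
\frac{\mathcal Af}{f}\le C(1+V)\Big[\Big(1+\frac1{1+V}\Big)^{rM}-1\Big]\le C_1 .
$$
Put $f_0=(1+V)^{r|I|}$ and note that $f_n=1$. Rearranging the product in (3.2) for $f$, and using part 1 of Theorem 4.3, we obtain
$$
h(0,x_0)W^g\le e^{C_1T}f_0(x_0)\prod_{k=1}^n\frac{f_k\Gamma_k}{f_{k-1}}\big(t_{k-1},X(t_{k-1})\big).
$$
For $k\notin I$ we have $f_k=f_{k-1}$, and the factor is at most one. For $k\in I$ we have $f_k/f_{k-1}=(1+V)^{-r}$ and $X(t_{k-1})\notin B_k$. Then $\Gamma_k\le\Lambda_{V+1}\Delta_k\le C(1+V)^r\Delta_k$, so the factor is at most $C\Delta_k$. Thus
$$
h(0,x_0)W^g\le C_2\prod_{k\in I}\Delta_k.\tag{B.1}
$$
Taking expectations under $\mathbb P^g$ gives the upper bound for $h(0,x_0)$.

*Lower bound.* Let $\sigma_1<\dots<\sigma_M$ be the reaction times of $\omega$. Choose $\delta\in(0,1]$ such that all gaps between $0,\sigma_1,\dots,\sigma_M,T$ exceed $2\delta$. Call a reaction $\ell$ *visible* if $L\xi_\ell\ne0$.

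If the $i$-th reaction is not visible, put $J_i=(\sigma_i-\delta,\sigma_i+\delta)$. If it is visible, let $J_i$ be the intersection of this interval with the cell $(t_{k-1},t_k]$ that contains $\sigma_i$.

Consider the paths that follow the route of $\omega$ and have their $i$-th reaction in $J_i$ for every $i$. They all belong to $A_n$. They visit only the states of $\omega$, so their density (2.1) is at least some $c>0$.

We have $|J_i|\ge\delta$, except when the reaction is visible and its cell has $\Delta_k<\delta$. In that case $|J_i|=\Delta_k$ and the cell contains no other reaction of $\omega$, so $k\in I$. Different exceptional reactions lie in different cells. Therefore
$$
h(0,x_0)\ge c\prod_{i=1}^M|J_i|\ge c\,\delta^M\max(1,T)^{-M}\prod_{k\in I}\Delta_k .
$$
Together with (B.1), this bounds $W^g$. ∎

## Appendix C. Proofs for Section 5

For $x\in\mathbb S_1$ and $0<s<T/2$, let $E_s$ be the event that $X(T/2)=x$ and no reaction occurs in $(T/2,T-s]$.

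**Lemma C.1.** For each $x\in\mathbb S_1$ there is $c>0$ with $\mathbb P^h(E_s)\ge cs^{D(x)}$. For every guide, $\mathbb P^g(X(T/2)=x)>0$ and
$$
\mathbb P^g(E_s)\le\exp\Big(-\int_{T/2}^{T-s}\lambda^g(t,x)\,\mathrm dt\Big).
$$
If $W^g\in L^p(\mathbb P^g)$ for some $p>1$, then
$$
cs^{D(x)}\le\|W^g\mathbf 1_{E_s}\|_{L^p(\mathbb P^g)}\,\mathbb P^g(E_s)^{1-1/p}.\tag{C.1}
$$

*Proof.* Follow a route from $x_0$ to $x$ before $T/2$, wait until $T-s$, and then follow a shortest route to $B$. The density (2.1) is bounded below on these paths, and their $\mu$-measure is a positive multiple of $s^{D(x)}$. This proves the first claim, and the second follows from $\mathbb P^h\ll\mathbb P^g$. The bound on $\mathbb P^g(E_s)$ is the holding-time formula, and (C.1) is Hölder's inequality. ∎

*Proof of Theorem 5.1.* The conditioned process visits each $x\in\mathbb S_1$, and ends in each $x\in B$, with positive probability. So $g>0$ on $[0,T)\times\mathbb S_1$, and $g(T,\cdot)>0$ on $B$.

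Suppose $x\to y$ with $x\in\mathbb S_1$, $y\notin\mathbb S_1$ and $g(\cdot,y)\not\equiv0$. By Lemma C.1, the guided process enters $y$ with positive probability, after which it cannot reach $B$. This contradicts equivalence and proves the first assertion.

We show $\phi\le D$ by induction on $D$. On $B$ we have $\phi=0$. Let $x\to y$ be descending with $\phi(y)\le D(y)$, and suppose $\phi(x)>D(x)$. Then for some $\delta>0$ and all small $s$,
$$
\lambda^g(T-s,x)\ge s^{-1-\delta}.
$$
Hence $\mathbb P^g(E_s)\le\exp(-cs^{-\delta})$ for small $s$, which contradicts (C.1). In particular, $\phi$ is finite on $\mathbb S_1$.

For the reverse inequality, let $x\in\mathbb S_1\setminus B$. Then $\int_{T/2}^T\lambda^g(t,x)\,\mathrm dt=\infty$, since otherwise the guided process would end in $x$ with positive probability. A reaction $x\to y$ with $\phi(y)>\phi(x)-1$ has integrable guided intensity. So there is a reaction $x\to y$ with $y\in\mathbb S_1$ and $\phi(y)\le\phi(x)-1$.

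Repeat this argument from $y$. Since $\phi\ge0$, we reach $B$ in at most $\phi(x)$ steps. Thus $D(x)\le\phi(x)$. ∎

*Proof of Theorem 5.2.* Uniformly on $[0,T)\times\mathbb S_1$, the descending reactions have total guided intensity $a(x)/(T-t)+O(1)$, and the others have bounded intensity. So there are almost surely finitely many non-descending reactions, and between two of them there are at most $\max_{\mathbb S_1}D$ descending ones. Since $a>0$ outside $B$, the path ends in $B$. Theorem 3.2 gives equivalence.

By (3.1), $\mathcal Ag/g=(a-D)/(T-t)+O(1)$. Put
$$
H_t=\int_0^t\frac{(a-D)(X(u))}{T-u}\,\mathrm du .
$$
As $a=D=0$ on $B$, the limit $H_T$ is almost surely finite, and (3.2) gives $ce^{H_T}\le W^g\le Ce^{H_T}$. In particular, $W^g$ is bounded if $a\le D$.

Suppose $(p-1)a<pD$ on $\mathbb S_1\setminus B$, that is, $p(a-D)<a$. Choose $R>1$ with $p(a-D)\le a(1-1/R)$ on $\mathbb S_1$. Under $\mathbb P^g$, the process $Y_t=R^{D(X(t))}e^{pH_t}$ has drift
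$$
Y_t\Big[\frac{p(a-D)-a(1-1/R)}{T-t}+O(1)\Big]\le CY_t .
$$
Both $Y$ and the intensities are bounded on compact subintervals of $[0,T)$, so $\mathbb E^gY_t\le Y_0e^{CT}$. Fatou's lemma gives $\mathbb E^ge^{pH_T}<\infty$.

Conversely, let $W^g\in L^p(\mathbb P^g)$ and $x\in\mathbb S_1\setminus B$. By Lemma C.1, $\mathbb P^g(E_s)\le Cs^{a(x)}\to0$. The norm in (C.1) therefore tends to zero, which forces $D(x)>a(x)(1-1/p)$. If $W^g$ is bounded, this holds for every $p$, and so $a\le D$. ∎

*Proof of Theorem 5.4.* Since $\mathbb S_1\ne B$, there is a state $x$ with $D(x)=1$. Put $\eta=\|v-L_1x\|^2/2>0$. A reaction from $x$ into $B$ gives $\lambda^g(T-u,x)\ge ce^{\eta/u}$. Integrating over $u\in[s,2s]$ yields
$$
\mathbb P^g(E_s)\le\exp\big(-cs\,e^{\eta/(2s)}\big),\qquad s<T/4 .
$$
This contradicts (C.1) for every $p>1$.

Now take $s=\eta/(4\log\log N)$, so that $e^{\eta/(2s)}=(\log N)^2$. For large $N$ we get $\mathbb P^g(E_s)\le N^{-2}$. By a union bound, $Y\in E_s$ with probability at most $1/N$. On the other hand, $\mathbb P^h(E_s)\ge c/\log\log N$ by Lemma C.1. ∎

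## Appendix D. Proof of Proposition 6.1

The proofs of Lemma A.1(a) and of (A.2) use only the inequality $D(y)\ge D(x)-1$, which $\min(D_k,1)$ also satisfies on $\mathbb S_k$. Hence $\kappa\ge0$.

Fix $k$ and a starting state $x\in\mathbb S_k$ at time $t_{k-1}$. By (3.1), the space-time generator of the $f$-guided process maps $\hat\Gamma_k$ to $-\kappa\hat\Gamma_k$. Outside $\mathbb S_k$, a set that cannot be re-entered, both are read as zero.

Apply Dynkin's formula up to the earlier of $t_k$ and the $i$-th reaction time, and let $i\to\infty$. Non-explosion, with bounded and monotone convergence, gives
$$
\hat\Gamma_k(t_{k-1},x)=\mathbb P^f(X(t_k)\in B_k)+\mathbb E^f\int_{t_{k-1}}^{t_k}(\kappa\hat\Gamma_k)(t,X(t))\,\mathrm dt .
$$

By (3.3) for $\hat g$ and for $f$, the density of following a given finite path up to time $t$ without an alarm is
$$
\rho^{\hat g}_t\,\exp\Big(-\int_{t_{k-1}}^t\kappa\Big)=\rho_t^f\,\frac{\hat\Gamma_k(t,X(t))}{\hat\Gamma_k(t_{k-1},x)} .
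$$
Divide Dynkin's identity by $\hat\Gamma_k(t_{k-1},x)$. Its first term becomes the probability of ending in $B_k$ after finitely many reactions and no alarm. Its second becomes the probability of an alarm after finitely many reactions. These add up to one. The sampler therefore almost surely produces a finite path that follows a route and ends in $B_k$.

On such paths its density for this interval is
$$
\frac1{\hat\Gamma_k(t_{k-1},x)}\Big[\rho^f_{t_k}+\int_J\rho_t^f\,(\kappa\hat\Gamma_k)(t,X(t))\,\frac{N_t!}{(t_k-t)^{N_t}}\,\mathrm dt\Big].\tag{D.1}
$$
Here $N_t$ is the number of reactions in $(t,t_k]$, and $J$ is the set of times $t$ for which these reactions form the route $\pi_k(X(t))$.

Multiplying over $k$, we see that $\mathbb Q$ has a density and is concentrated on the paths in $A_n$ with positive original density. Thus $\mathbb Q\ll\mathbb P^h$. Dropping the integral in (D.1) gives $\mathbb P^h\ll\mathbb Q$ and the stated bound.

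For the last assertion, the $f$-guided process of Theorem 4.7 is non-explosive by the proof of Lemma 4.4(c). The derivation of (B.1) uses only $\Gamma_k\le1$, and $\Gamma_k(t_{k-1},\cdot)\le\Lambda_{V+1}\Delta_k$ outside $B_k$. Both hold for $\hat\Gamma_k$. ∎

## References

Alpay, F., & Kilictas, B. (2026). LatticeBridge: rare-event sequential inference for faithful structured sequence synthesis. arXiv:2606.11203.

Black, A. J. (2019). Importance sampling for partially observed temporal epidemic models. *Statistics and Computing*, 29.

Blanchet, J., & Glynn, P. (2008). Efficient rare-event simulation for the maximum of heavy-tailed random walks. *Annals of Applied Probability*, 18.

Carrasco, J. A. (1992). Failure distance-based simulation of repairable fault-tolerant systems. In *Computer Performance Evaluation*. Elsevier.

Corstanje, M., & van der Meulen, F. (2023). Guided simulation of conditioned chemical reaction networks. arXiv:2312.04457.

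Corstanje, M., van der Meulen, F., & Schauer, M. (2023). Conditioning continuous-time Markov processes by guiding. *Stochastics*, 95. arXiv:2111.11377.

Czerwiński, W., & Orlikowski, Ł. (2021). Reachability in vector addition systems is Ackermann-complete. *Proceedings of FOCS 2021*.

Dupuis, P., & Wang, H. (2007). Subsolutions of an Isaacs equation and efficient schemes for importance sampling. *Mathematics of Operations Research*, 32.

Fearnhead, P. (2008). Computational methods for complex stochastic systems: a review of some alternatives to MCMC. *Statistics and Computing*, 18.

Golightly, A., & Sherlock, C. (2019). Efficient sampling of conditioned Markov jump processes. *Statistics and Computing*, 29.

Golightly, A., & Wilkinson, D. J. (2015). Bayesian inference for Markov jump processes with informative observations. *Statistical Applications in Genetics and Molecular Biology*, 14.

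Hesterberg, T. (1995). Weighted average importance sampling and defensive mixture distributions. *Technometrics*, 37.

Jacod, J. (1975). Multivariate point processes: predictable projection, Radon–Nikodym derivatives, representation of martingales. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 31.

Keller, M., Lenz, D., Münch, F., Schmidt, M., & Telcs, A. (2016). Note on short-time behavior of semigroups associated to self-adjoint operators. *Bulletin of the London Mathematical Society*, 48.

L'Ecuyer, P., & Tuffin, B. (2011). Approximating zero-variance importance sampling in a reliability setting. *Annals of Operations Research*, 189.

Léonard, C. (2016). Lazy random walks and optimal transport on graphs. *Annals of Probability*, 44.

Leroux, J. (2021). The reachability problem for Petri nets is not primitive recursive. *Proceedings of FOCS 2021*.

Rathinam, M., & Yu, M. (2023). Stochastic filtering of reaction networks partially observed in time snapshots. arXiv:2307.16734.
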